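# One Exchange Argument for Distributionally Learnable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshinaka (2015) showed that five classes of grammars with distributional properties are learnable in any tractable formalism with context-free derivation trees. We derive all five results from one exchange lemma. The observation behind it is that the condition defining substitutable languages holds locally, in every language, at the nonterminals that distributional learners construct. A single walk down a derivation tree then proves the learners sound and also processes their negative counterexamples.

## 1 Introduction

*Distributional learning* builds a grammar by observing which contexts accept which substructures. It succeeds on substitutable languages (Clark and Eyraud, 2007), on grammars with the finite kernel or finite context property (Clark et al., 2009; Clark, 2010b; Yoshinaka, 2011), and on congruential and context-deterministic grammars (Clark, 2010a; Shirakawa and Yokomori, 1993). Later extensions include those of Kanazawa and Yoshinaka (2023) and Kuriyama (2026). The main result of Yoshinaka (2015), hereafter Y15, is that the five classes are learnable over an arbitrary tractable signature. It is stated there as Theorems 1–5. This paper gives a simpler proof of all five, including their efficiency bounds.

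Y15 uses concept lattices, thirteen lemmas and two diagnostic procedures, with separate soundness arguments for the substitutable, primal and dual constructions. The shortest earlier treatment we know interprets nonterminals as sets and shows that they form a pre-fixed point of the conjecture (Kanazawa and Yoshinaka, 2017; see also Leiß, 2014; Kanazawa, 2023). It concerns context-free grammars learned from positive data and membership queries. Learning from positive data alone needs a further argument that the rules are correct, and learning from a teacher needs a further procedure for refuting a rule.

Here these three tasks become one. Each nonterminal carries a context set and a substructure set satisfying a local form of substitutability, condition $(*)$ below. This gives an exchange lemma. Applied along a path of a derivation tree, the lemma finds a wrong rule together with its refutation. Applied once to the target grammar, it shows that the needed rules have no refutation. The argument uses no closure operators, and it does not need to determine what the conjecture's nonterminals generate.

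Several ingredients are borrowed. The query learners are those of Y15, and mixing primal and dual nonterminals is due to Yoshinaka (2012). Descending to a faulty rule goes back to Shapiro (1983), and Angluin (1987) used it to learn grammars by deleting rules. Replacing arguments one at a time occurs in the procedure WitnessP of Y15. Our contribution is to isolate $(*)$ and to show that this one replacement step then suffices for all five classes.

Sections 2 to 5 give the framework and the exchange argument, and Section 6 proves the theorems. The size assumption that Y15 makes for congruential grammars has two readings. We adopt the one used in its proof, and Section 7 shows that its time bound is false under the other.

## 2 Σ-grammars

We recall the setting of Y15. A *signature* $\Sigma=\langle\Omega,\mathbb F,O_*\rangle$ consists of a family $\Omega$ of disjoint *sorts* of finitely coded objects, a family $\mathbb F$ of named total functions $f:O_1\times\dots\times O_n\to O_0$ between sorts, and a distinguished sort $O_*$.

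A *Σ-grammar* $G$ has finitely many sorted nonterminals, a set of initial nonterminals of sort $O_*$, and finitely many well-sorted rules
$$X\leftarrow f\langle X_1,\dots,X_n\rangle\qquad(n\ge0).$$
Placing this rule above $X_i$-derivation trees with yields $t_i$ gives an $X$-derivation tree with *yield* $f(t_1,\dots,t_n)$. Let $\mathcal S(G,X)$ be the set of yields of $X$-derivation trees. A tree is *complete* if its root nonterminal is initial. The yields of complete trees form the language $\mathcal L(G)$.

Removing one $X$-subtree from a complete tree leaves a finitely represented function into $O_*$, called an *$X$-context*. These form the set $\mathcal C(G,X)$. We write $c\odot s$ for the application of $c$ to $s$, and $\Box$ for the hole. Standing alone, $\Box$ is the identity context on $O_*$. Operations extend to sets elementwise, so $\mathcal C(G,X)\odot\mathcal S(G,X)\subseteq\mathcal L(G)$.

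A *substructure* is a member of some $\mathcal S(G,X)$, and a *context* is a member of some $\mathcal C(G,X)$. A grammar with one nonterminal per sort can combine finitely many given functions in every well-sorted way. Hence if $c$ is a context and the $s_i$ are substructures, then $f(s_1,\dots,s_n)$ is a substructure and $c\odot f(s_1,\dots,\Box,\dots,s_n)$ is a context. As in Y15, sorts can be read off codes, and all expressions are assumed well-sorted.

## 3 The exchange argument

Fix a language $L=\mathcal L(G_*)$. A context $c$ *accepts* $s$ if $c\odot s\in L$ and *rejects* it otherwise. For sets of one sort, put
$$S^\ddagger=\{c\mid c\odot S\subseteq L\},\qquad C^\dagger=\{s\mid C\odot s\subseteq L\},$$
and write $S\equiv T$ if $S^\ddagger=T^\ddagger$.

**Definition 1.** A *pivot* is a pair $(C,S)$ of a context set and a substructure set of the same sort such that $C\odot S\subseteq L$ and, for every context $c$ and substructure $t$ of that sort,
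$$\text{if $c$ rejects $t$, then $c$ rejects some $s\in S$ or some $c'\in C$ rejects $t$.}\tag{$*$}$$

Every language has two kinds of pivots.

- The *primal* pivot $(S^\ddagger,S)$: if $c$ rejects no member of $S$, take $c'=c$.
- The *dual* pivot $(C,C^\dagger)$: if no member of $C$ rejects $t$, take $s=t$.

Definition 1 depends on $S$ only through $S^\ddagger$, so a pivot remains one when $S$ is replaced by any $T\equiv S$. (In the terms of Clark (2010b), the two sides of a pivot induce the same concept. We do not use this.)

**Lemma 1 (Exchange).** *Let $(C_1,S_1),\dots,(C_n,S_n)$ be pivots and let $c$ reject $f(t_1,\dots,t_n)$. Then*

1. *$c$ rejects $f(s_1,\dots,s_n)$ for some $s_1\in S_1,\dots,s_n\in S_n$, or*
2. *for some $i$, some $c'\in C_i$ rejects $t_i$.*

*Proof.* Proceed through $i=1,\dots,n$. Suppose that $s_1,\dots,s_{i-1}$ have been chosen so that the context $c\odot f(s_1,\dots,s_{i-1},\Box,t_{i+1},\dots,t_n)$ rejects $t_i$. By $(*)$, either outcome 2 holds, or this context rejects some $s_i\in S_i$ and we continue. If we pass $i=n$, outcome 1 holds. □

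Now consider a grammar in which each nonterminal $A$ carries a pivot $(C_A,S_A)$, with $\Box\in C_A$ whenever $A$ is initial. A *witness* against a rule $A\leftarrow f\langle A_1,\dots,A_n\rangle$ is a tuple
$$(c,s_1,\dots,s_n)\in C_A\times S_{A_1}\times\dots\times S_{A_n}$$
such that $c$ rejects $f(s_1,\dots,s_n)$.

**Lemma 2.** *Every complete derivation tree whose yield is outside $L$ contains a rule that has a witness.*

*Proof.* Walk down from the root, holding at each node a context $c\in C_A$ that rejects the node's yield, where $A$ is the node's nonterminal. Start with $c=\Box$. Apply Lemma 1 with the pivots of the children. Outcome 1 is a witness. Outcome 2 lets us move to a child, which cannot happen forever. □

We call this walk the *descent*. Say that $A$ *represents* a nonterminal $X$ of $G_*$ if $S_A\equiv\mathcal S(G_*,X)$. In that case $C_A\subseteq\mathcal S(G_*,X)^\ddagger$.

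**Lemma 3.** *Let $X\leftarrow f\langle X_1,\dots,X_n\rangle$ be a rule of $G_*$. If each $A_i$ represents $X_i$ and $C_A\subseteq\mathcal S(G_*,X)^\ddagger$, then $A\leftarrow f\langle A_1,\dots,A_n\rangle$ has no witness.*

*Proof.* Given a witness $(c,t_1,\dots,t_n)$, apply Lemma 1 with the pivots $(C_{A_i},\mathcal S(G_*,X_i))$. Outcome 1 makes $c$ reject a member of $\mathcal S(G_*,X)$, contrary to the hypothesis. Outcome 2 contradicts $C_{A_i}\odot S_{A_i}\subseteq L$. □

## 4 Conditions on the formalism

An object $d$ *exposes* $c$ and $s$ if $d=c\odot s$. It exposes $f$ if it has the form $c\odot f(s_1,\dots,s_n)$. The following assumptions are those of Y15. The first three are in force from now on.

**Assumption 1.** *Sort checking, evaluation of $f(s_1,\dots,s_n)$ and $c\odot s$, and the test $d\in\mathcal L(G)$ on input $d$ and $G$ take polynomial time.*

**Assumption 2.** *All arities are at most a constant $p$.*

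**Assumption 3.** *From a substructure $d$ of sort $O_*$ one can compute in polynomial time sets $\mathrm{Sub}(d)$, $\mathrm{Con}(d)$ and $\mathrm{Fun}(d)$ of substructures, contexts and functions that include all those exposed by $d$.*

We extend these three operators to finite sets by taking unions, and we always include $\Box$ in $\mathrm{Con}(D)$.

**Assumption 4.** *A tree's yield has size polynomial in the size of the tree.*

Here a subtree may be abbreviated to a leaf holding its yield, and it is then charged the size of that yield. The proof of Lemma 6 in Y15 counts in this way. The convention makes no difference if every substructure has a derivation tree of size polynomial in its own.

## 5 Learning models

In *identification in the limit from positive data*, the learner reads an enumeration $d_1,d_2,\dots$ of $L$ and outputs a grammar after each example. Its outputs must eventually be one fixed grammar for $L$. In the second model it may also ask *membership queries* (MQs) "$d\in L$?".

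A *minimally adequate teacher* answers MQs and *equivalence queries*. Given a grammar $\hat G$, it either confirms $\mathcal L(\hat G)=L$ or returns a counterexample. This is *positive* if it lies in $L-\mathcal L(\hat G)$ and *negative* if it lies in $\mathcal L(\hat G)-L$.

## 6 Learnable subclasses

Let $N_*$, $F_*$ and $P_*$ be the sets of nonterminals, functions and rules of the target $G_*$. As in Y15, each of them is assumed to occur in some complete derivation tree.

### 6.1 Substitutable languages

**Definition 2** (Clark and Eyraud, 2007)**.** $L$ is *substitutable* if $c_0\odot s_0,\ c_0\odot t,\ c\odot s_0\in L$ always implies $c\odot t\in L$.

By contraposition, this says exactly that $(\{c_0\},\{s_0\})$ is a pivot whenever $c_0$ accepts $s_0$.

**Theorem 1** (Y15, Theorem 1)**.** *Substitutable Σ-languages can be identified in the limit from positive data, with polynomial update time. There is a set of at most $|N_*|+|P_*|$ examples after whose arrival the conjecture changes at most once.*

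For finite $D\subseteq L$, the grammar $H(D)$ has as nonterminals the pairs $(c,s)\in\mathrm{Con}(D)\times\mathrm{Sub}(D)$ with $c\odot s\in D$. Those with $c=\Box$ are initial. It has the rule
$$(c,s)\leftarrow f\langle(c_1,s_1),\dots,(c_n,s_n)\rangle$$
whenever $f\in\mathrm{Fun}(D)$ and $c\odot f(s_1,\dots,s_n)\in D$.

The learner starts with the empty grammar. It switches to $H(D)$ whenever its conjecture fails to generate the set $D$ of examples seen so far. By Assumptions 1–3, an update takes polynomial time.

*Proof of Theorem 1.* Give $(c,s)$ the pivot $(\{c\},\{s\})$. Each rule has just one candidate witness, and the condition for including the rule excludes it. So $\mathcal L(H(D))\subseteq L$ by Lemma 2.

Choose $s_X\in\mathcal S(G_*,X)$ and $c_X\in\mathcal C(G_*,X)$, with $c_X=\Box$ for initial $X$. Eventually $D$ contains $c_X\odot s_X$ for each nonterminal of $G_*$ and $c_X\odot f(s_{X_1},\dots,s_{X_n})$ for each rule. Then $X\mapsto(c_X,s_X)$ preserves rules and initial symbols, so $\mathcal L(H(D))=L$. Any further change is therefore the last. The final conjecture generates every example and nothing outside $L$. □

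### 6.2 Finite kernel and finite context properties

Fix $k\ge1$.

**Definition 3** (Clark et al., 2009; Clark, 2010b; Yoshinaka, 2011)**.** A set $S$ with $1\le|S|\le k$ is a *$k$-kernel* of $X$ if $S\equiv\mathcal S(G_*,X)$. A set $C$ with $1\le|C|\le k$ is a *$k$-context* of $X$ if $C^\dagger\equiv\mathcal S(G_*,X)$. The grammar has the *$k$-FKP* if all its nonterminals have $k$-kernels, and the *$k$-FCP* if all have $k$-contexts.

**Theorem 2** (Y15, Theorems 2 and 4)**.** *Algorithm 1 identifies in the limit, from positive data and MQs, the grammars with the $k$-FKP when run in primal mode and those with the $k$-FCP when run in dual mode. Its update time is polynomial.*

The conjecture $G(E,W)$ depends on a finite set $E\subseteq L$ and a finite set $W$ of contexts and substructures. Its nonterminals, forming the set $N(E)$, are named by nonempty sets of at most $k$ elements of one sort.

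- In *primal mode* they are the $[\![S]\!]$ with $S\subseteq\mathrm{Sub}(E)$. The pivot is $(S^\ddagger,S)$, and $[\![S]\!]$ is initial if $S\subseteq L$.
- In *dual mode* they are the $[\![C]\!]$ with $C\subseteq\mathrm{Con}(E)$. The pivot is $(C,C^\dagger)$, and $[\![\{\Box\}]\!]$ is initial.

Thus a $k$-kernel or $k$-context of $X$ names a representative of $X$.

An element of a nonterminal's pivot is *visible* if it belongs to the naming set or to $W$. A witness is visible if all its entries are. The rules of $G(E,W)$ are all rules over $N(E)$ and $\mathrm{Fun}(E)$ that have no visible witness. There are at most
$$R(E)=|\mathrm{Fun}(E)|\cdot|N(E)|^{p+1}$$
candidate rules, each with at most $(k+|W|)^{p+1}$ tuples to test. So $G(E,W)$ is computable in polynomial time with MQs. Up to notation, the two modes of the following algorithm are Algorithms 2 and 4 of Y15.

**Algorithm 1** Learning from positive data and MQs

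```
E := ∅;  Ĝ := G(∅, ∅)
for n = 1, 2, ... do
    D := {d_1, ..., d_n}
    if D ⊈ L(Ĝ) then E := D
    output Ĝ := G(E, Sub(D) ∪ Con(D))
```

**Lemma 4.** *Suppose that a complete derivation tree of $G_*$ uses only functions in $\mathrm{Fun}(E)$ and nonterminals represented in $N(E)$. Then $G(E,W)$ generates its yield, for every $W$.*

*Proof.* Replace each nonterminal by a representative. If the root becomes a primal nonterminal $[\![S]\!]$, then $\Box\in S^\ddagger$, so it is initial. If it becomes a dual one, label the root $[\![\{\Box\}]\!]$ instead. By Lemma 3, no rule of the resulting tree has a witness. □

*Proof of Theorem 2.* An element on one side of a pivot is exposed by a member of $L$ provided that the other side is nonempty: compose it with any element of that side.

Fix a representative of each $X\in N_*$ as in Definition 3. The side opposite its name is nonempty, since it includes $\mathcal C(G_*,X)$ in the primal case and $\mathcal S(G_*,X)$ in the dual case. So at most $k|N_*|+|F_*|$ examples expose all these names and all of $F_*$. Once they have arrived, any change of $E$ is the last one, by Lemma 4.

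After $E$ has settled, rules can only disappear, so the conjectures converge to some $\hat G$. Since $E$ no longer changes, $L\subseteq\mathcal L(\hat G)$. An invisible entry of a witness lies opposite a nonempty name, so some example exposes it. Hence every witness eventually becomes visible, and no rule of $\hat G$ has one. Lemma 2 gives $\mathcal L(\hat G)\subseteq L$. □

The proof also gives the data bounds of Y15. Besides the $k|N_*|+|F_*|$ examples above, it needs at most one example in primal mode, and at most $p$ in dual mode, for each of the at most $R(E)$ candidate rules.

### 6.3 Congruential and context-deterministic grammars

**Definition 4** (Clark, 2010a; Shirakawa and Yokomori, 1993; Yoshinaka, 2012)**.** $G_*$ is *congruential* if $\{s\}$ is a 1-kernel of $X$ for all $X$ and all $s\in\mathcal S(G_*,X)$. It is *context-deterministic* if $\{c\}$ is a 1-context of $X$ for all $X$ and all $c\in\mathcal C(G_*,X)$.

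**Theorem 3** (Y15, Theorems 3 and 5)**.** *With a minimally adequate teacher, Algorithm 2 learns the languages of congruential grammars in primal mode and those of context-deterministic grammars in dual mode. Its running time is polynomial in $|N_*|$, $|F_*|$ and the total size $\ell$ of the counterexamples. Assumption 4 is required only for the time bound in primal mode.*

**Algorithm 2** Learning from a minimally adequate teacher ($k=1$)

```
E := W := ∅
while the teacher returns a counterexample d to G(E, W) do
    if d is positive then add d to E
    else run the descent on a derivation of d
         and add the entries of the witness to W
```

*Proof of Theorem 3.* Let $d$ be a positive counterexample and fix a derivation tree for it in $G_*$. By Lemma 4, the tree uses a function outside $\mathrm{Fun}(E)$ or a nonterminal $X$ not represented in $N(E)$. In the first case $d$ exposes that function. In the second it exposes a member of $\mathcal S(G_*,X)$ and a member of $\mathcal C(G_*,X)$, and so supplies a representative by Definition 4. Hence there are at most $|N_*|+|F_*|$ positive counterexamples.

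Each negative counterexample makes a witness against a current rule visible, which removes that rule permanently. So there are at most $R(E)$ negative counterexamples, where $E$ has its final value. Thus the algorithm halts after polynomially many rounds, and it halts only with a correct grammar.

It remains to bound the cost of a round. To parse $d$, repeatedly mark a pair $(A,t)\in N(E)\times\mathrm{Sub}(d)$ if there are a rule $A\leftarrow f\langle A_1,\dots,A_n\rangle$ and marked pairs $(A_i,t_i)$ with $t=f(t_1,\dots,t_n)$. Record the first reason for each mark. Since $d$ exposes the yields of all subtrees of its derivation trees, some $(A,d)$ with $A$ initial is marked. This takes polynomial time, and the records describe a tree of height at most $|N(E)|\cdot|\mathrm{Sub}(d)|$.

The descent follows one path through the records, without unfolding the tree. It uses $(*)$ at most $p$ times per node, and each use costs one MQ.

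In dual mode, that MQ asks whether some $c'\in\mathrm{Con}(E)$ accepts some $t\in\mathrm{Sub}(d)$, and the result of $(*)$ is $c'$ or $t$. So $W$ contains only pieces of counterexamples, and Assumptions 1–3 give the time bound.

In primal mode, keep the contexts as unevaluated trees. Every descent starts from $\Box$, and each step adds one function and fewer than $p$ leaves from $\mathrm{Sub}(E)\cup\mathrm{Sub}(d)$. Hence every MQ, whether in the descent or in constructing $G(E,W)$, concerns the yield of a tree of polynomial size. Assumption 4 bounds the yields of all its subtrees, so Assumption 1 evaluates it in polynomial time. □

The procedures WitnessP and WitnessD of Y15 are implementations of the descent. At each node they select an outcome of Lemma 1, using contexts of the forms just described. The proof therefore applies to Algorithms 3 and 5 of Y15 themselves.

### 6.4 Combined approaches

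Lemmas 1–4 do not require all nonterminals to be of one kind. If $N(E)$ contains both kinds, the proof of Theorem 2 covers grammars in which each nonterminal has a $k$-kernel or a $k$-context.

Likewise, under Assumption 4, the proof of Theorem 3 covers grammars in which each nonterminal meets one of the two conditions of Definition 4. The only change is that the context under construction restarts from a member of $\mathrm{Con}(E)$ at each dual nonterminal, which adds one application of $\odot$ to an evaluation. These are the claims of Section 6.6 of Y15.

## 7 The size assumption

Nothing above depends on this section. We show that the time bound in Theorem 3 of Y15 fails if Assumption 4 is imposed only on unabbreviated trees.

Take the sorts $B=\{a,b\}$ and $U_j=\{u_j\}$ for $j\ge0$. For $0\le j\le m$, the sort $T_{m,j}$ consists of the strings $x_j\cdots x_1\,e\,y_1\cdots y_j$, tagged with $m$, where $x_i,y_i\in B$ and $e\in\{0,1\}$. Let $O_*$ be a copy of $\bigcup_mT_{m,m}$. The functions are the constants $a,b,u_0$, the copying maps $T_{m,m}\to O_*$, and
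$$h_j(u_j,u_j)=u_{j+1},\qquad z_{m,e}(u_m)=e\in T_{m,0},\qquad f_{m,j}(x,w,y)=xwy\in T_{m,j},$$
where $x,y\in B$ and $w\in T_{m,j-1}$.

Indices are written in unary. A string, with or without a hole, is padded with $2^r$ blanks, where $r$ counts the indices $i$ for which $x_i$ and $y_i$ are both present and differ. A context of sort $U_j$ is a constant function and is coded by $j$ and its value.

Each operation adds up the values of $r$ of its arguments, plus at most one. An object of $O_*$ tagged with $m$ exposes $O(m)$ items, which are easily listed. Membership is decided by the marking procedure of Section 6.3. Thus Assumptions 1–3 hold. An unabbreviated tree whose yield is tagged with $m$ has at least $2^m$ nodes, while that yield has size $O(2^m)$. The sorts $B$ and $U_j$ have small codes, so the narrow reading of Assumption 4 holds too.

Let $L$ consist of the objects of $O_*$ with tag $m$ and centre $1$. It has a grammar with one nonterminal for each of $B,U_0,\dots,U_m,T_{m,0},\dots,T_{m,m},O_*$, which uses every function between these sorts except $z_{m,0}$. The grammar is congruential, because membership depends only on the tag and the centre. For $d$ tagged with $m$, let $\mathrm{Sub}(d)$ return exactly the exposed substructures, and let $\mathrm{Fun}(d)$ return all functions between these sorts, as Assumption 3 permits.

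After the positive counterexample $a^m1a^m$, the primal conjecture has one nonterminal for each of these sorts and all candidate rules. Let the teacher next return $b^m0b^m$, which has a unique derivation. At each node $f_{m,j}$, only replacing the middle argument changes acceptance. Both WitnessP and our descent therefore extend the context $c$ to $c\odot f_{m,j}(a,\Box,b)$. They eventually query $a^m0b^m$, whose size is at least $2^m$. The rule using $z_{m,0}$ is then removed, and learning ends with $|N_*|$, $|F_*|$ and $\ell$ all $O(m)$.
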